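# A Sharp Over-Parameterization Threshold for Training Quantized Neural Networks in Low Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ganian, Sommer and Sorge asked whether quantized ReLU networks of arbitrary architecture can be trained efficiently when the data has small input dimension $\alpha$ and output dimension $\omega$. We determine exactly how much over-parameterization this takes. Suppose the learner may add $g(w)$ clones of existing neurons to each hidden layer of width $w$, and must match the best error of the original architecture. If $g$ tends to infinity, however slowly, training is fixed-parameter tractable in $\alpha+\omega$. If $g$ is bounded, however large the bound, training is NP-hard on one fixed data set with a single output. It is then NP-hard even to do noticeably better than guessing on an architecture that fits the data perfectly.

## 1 Introduction

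In a quantized neural network, the weights, biases and activations come from a domain of $d$ integers. The training problem $d$-QNNT asks for weights and biases that make a given architecture fit a given data set. Ganian, Sommer & Sorge (2026) showed that it is fixed-parameter tractable (FPT) in $\alpha+\omega$ together with the width or treewidth of the architecture. Each of their lower bounds needs $\alpha$ or $\omega$ to be large, and their main open question is whether low dimensionality alone makes training tractable.

A practitioner whose network does not train will usually widen it. We therefore ask how much wider an architecture must become before low dimensionality helps. To *clone* a neuron is to add another neuron with the same in- and out-neighbors, whose weights and bias are trained independently. Let $g:\mathbb N\to\mathbb N$ be computable and non-decreasing. A *$g$-widening* of $G$ adds at most $g(w)$ clones to each hidden layer of $w$ neurons.

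> **$(d,g)$-QNNT**
>
> **Input:** An architecture $G$ with $\alpha$ inputs and $\omega$ outputs, a $d$-quantized data set $\mathcal D$, and an error bound $\ell$.
>
> **Output:** A $d$-quantized network of error at most $\ell$ over some $g$-widening of $G$, or a correct report that no network over $G$ itself has error at most $\ell$.

**Contributions.** We classify this problem for every $d\ge2$ and every $g$.

1. If $g$ is bounded, then $(d,g)$-QNNT is NP-hard on a fixed data set with $\omega=1$ and $\ell=0$ (Theorem 1).
2. If $g$ is unbounded, then $(d,g)$-QNNT is FPT w.r.t. $\alpha+\omega$ (Theorem 2).

Thus layers that are one percent wider suffice on every architecture, and so do $\log^* w$ extra neurons per layer. No constant number does. The special case $g=0$ is the question of Ganian et al. Neither $\alpha$ nor $\omega$ can be dropped from Theorem 2, since their Theorems 1 and 3 give hardness without hidden layers.

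**Technical Overview.** A fixed data set imposes only constantly many constraints, so the lower bound has to get its constraints from the architecture. We construct a *relay*, a narrow circuit that passes two symbols along under changing encodings. Decoding one symbol forces the other to be encoded, so the process can never stop, and every round must receive a certain bit from outside. Each round can therefore enforce one constraint. A few clones can break a relay. To tolerate $c$ clones per layer, we arrange that a useful clone must persist for many layers. During those layers a complete instance tolerating $c-1$ clones runs in parallel, and the next round depends on its output.

The algorithm rests on a structural result: some solution uses only boundedly many neurons in every layer. This is easy when all layers have a large clone budget. The difficulty is that widths may grow gradually, so that the budget stays far below the number of signals in use. We pass such layers without adding clones, by rerouting signals along disjoint paths, and repair the resulting mismatches in much wider layers.

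**Related Work.** Hardness of training goes back to Judd (1990) and Blum & Rivest (1992); the latter also reduce from Set Splitting. For real weights, Froese & Hertrich (2023) prove hardness in fixed dimension, using data sets of unbounded size. Livni et al. (2014) observe that sufficiently over-specified real networks are easy to train. Cloning is the widening operation of Chen et al. (2016).

Linear network codes over a fixed field can be found in polynomial time for constantly many terminals (Iwama et al., 2008). Our element gates use a pigeonhole idea similar to that of Rasala Lehman & Lehman (2004). One of our relays uses the gap between fractional and ordinary chromatic number known from Kneser graphs, together with an easy case of the description of colorings of products of cliques (Greenwell & Lovász, 1974). Waiting for a Menger number to stabilize is familiar from linked decompositions (Thomas, 1990).

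## 2 Preliminaries

We use the model of Ganian et al. (2026). Let $\mathbb Z_d=\{-\lfloor\frac{d-1}2\rfloor,\dots,\lceil\frac{d-1}2\rceil\}$, $q=\lfloor d/2\rfloor+1$ and $\Sigma=\{0,\dots,q-1\}$. An *architecture* is a layered DAG whose arcs join consecutive layers, with the inputs in layer 0 and the outputs in the last layer. *Above* means closer to the outputs, and every node counts as its own ancestor.

A *network* assigns weights and biases from $\mathbb Z_d$. A neuron with incoming values $z_i$ computes $\sum_i w_iz_i-\text{bias}$, clipped to $\Sigma$. With one weight 1 and all other parameters 0, it *copies* any value in $\Sigma$. The *error* is the number of data points on which the output is wrong. We write $[E]\in\{0,1\}$ for the truth value of a statement $E$.

**Fact 1** (Ganian et al., 2026, Lemma 1, applied to a single neuron). *There is a computable $\Delta=(dp)^{\mathcal O(p)}$ such that the values of any neuron on $p$ input vectors can also be obtained with at most $\Delta$ non-zero incoming weights.*

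Set Splitting asks for a 2-coloring of a ground set under which no set of a given family is monochromatic. It is NP-complete for sets of size at most 3 (Lovász, 1973).

## 3 Lower Bounds for $(d,g)$-QNNT

**Theorem 1.** *For all $d\ge2$, $c\ge0$ and $\varepsilon>0$ there is a data set $\mathcal D$ with $\omega=1$ for which it is NP-hard to distinguish the following cases, given an architecture $G$ of maximum indegree 2:*

1. *some network over $G$ has error 0;*
2. *with at most $c$ clones per hidden layer, every network is correct on at most a $1/q+\varepsilon$ fraction of $\mathcal D$.*

*For $d\ge3$, the second case holds even if neurons may compute arbitrary functions with values in $\Sigma$.*

Call a function $\Sigma^k\to\Sigma$ *admissible* if $d\ge3$, or if $d=2$ and the function is monotone. All inputs in this section lie in $\Sigma$, so neurons compute admissible functions. Admissible functions are closed under composition.

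**Lemma 1.** *For every $k$ there is an architecture of indegree at most 2, called a* block*, that can compute every admissible function of $k$ arguments when given an additional input fixed to 1.*

*Proof.* Neurons compute AND and OR of two bits, which suffices for $d=2$. For $d\ge3$ they also negate bits, and $[x\ge a]=\max(0,x-a+1)-\max(0,x-a)$ for $1\le a<q$. This yields the indicator of every point of $\Sigma^k$, and every function is a weighted sum of these indicators. Place circuits for all admissible functions side by side, select one by a binary tree of copying neurons, and subdivide arcs to obtain layers. □

A *relay* consists of:

- a finite set $Z$ of *modes*, a bit $\beta(z)$ for each mode, and finitely many *side signals* $Z\to\Sigma$;
- for each mode $z$, an injection $\mathrm{init}_z:\Sigma^2\to\Sigma^4$ from *payloads* to *states*;
- a circuit $R$ with unspecified gates, called a *round*, which reads a state, the side signals and one further input called the *port*, and outputs a state.

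We require two properties.

**(R1)** For some choice of admissible gates, $R$ maps every state $\mathrm{init}_z(p)$ to itself in mode $z$, provided the port carries $\beta(z)$.

**(R2)** Chain any positive number of rounds, each with its own admissible gates, starting from $\mathrm{init}_z(p)$. Let each port carry an arbitrary function of $\beta(z)$. If the last port is constant, then in some mode two different payloads lead to the same final state.

**Lemma 2.** *A relay exists for every $d\ge2$.*

*Proof.* The constructions for $d\ge3$ and $d=2$ have the same outline. The chain computes values $x_j\in\Sigma$ and $u_j\in\Sigma^3$. The payload is $(x_0,x_1)$ and the initial state is $(u_0,x_1)$, where $u_0$ is a mode-dependent encoding of $x_0$. For $j\ge1$, the three gates of $u_j$ read $x_j$ and side signals, and for even $j$ they may also read the port. The value $x_{j+2}$ is computed from $u_j$, $u_{j+1}$ and side signals. For even $j$, one round turns $(u_j,x_{j+1})$ into $(u_{j+2},x_{j+3})$.

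To prove (R2), assume that in every mode the final state determines the payload. In a fixed mode, $u_j$ is a function of $x_j$. The final state is thus obtained by composing the maps $(x_j,x_{j+1})\mapsto(x_{j+1},x_{j+2})$ on the finite set $\Sigma^2$ and then applying one more function. Each of these maps must be a bijection, so:

$(*)$ In every mode and for every value of $x_{j+1}$, the map $x_j\mapsto x_{j+2}$ is a permutation of $\Sigma$.

We deduce from $(*)$ that the last port is not constant.

**The case $d\ge3$.** Let $r=q^2$ and identify $\Sigma^3$ with $U=\Sigma\times\{0,\dots,r-1\}$. We use the following injections $\Sigma\to U$, called *codes*.

- *Type 1.* For $0\le a,b<r$, let $e_{a,b}(0)=(0,a)$ and $e_{a,b}(x)=(x,b)$ for $x\ne0$.
- *Type 2.* For $i\in\{0,1\}$, let $e_i(x)=(i,x)$.

A code of type $t$ is decoded by reading coordinate $t$. Let $\Gamma$ be the graph on the codes in which two codes are adjacent if their images are disjoint. It has no isolated vertex, and $e_0e_1$ is an edge.

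We claim that $\Gamma$ is not $r$-colorable. Arrange the codes $e_{a,b}$ in an $r\times r$ grid. An independent set of them lies in one row or one column. So an $r$-coloring partitions the grid into its rows or into its columns. But $e_1$ is adjacent to $e_{a,q}$ for every $a$, and $e_0$ is adjacent to $e_{q,b}$ for every $b$. One of the two therefore sees all $r$ colors, which proves the claim.

*Construction.* A mode is a tuple $(\sigma_0,\sigma_1,\pi_0,\pi_1)$. Each $\sigma_i$ is a code, and $\pi_i$ is an ordered edge of $\Gamma$ that has $\sigma_{1-i}$ in position $\mathrm{type}(\sigma_i)$. Put $u_0=\sigma_0(x_0)$ and $\beta=[\sigma_0=e_1]$. The side signals are distributed as follows.

- For odd $j$, the gates of $u_j$ read $\sigma_1$.
- For even $j$, they read the port and $\sigma_0$, with $e_1$ reported as $e_0$.
- The single gate $x_{j+2}$ reads $\pi_{j\bmod2}$.

For (R1), let $u_j=\sigma_{j\bmod2}(x_j)$. Exactly one end of $\pi_{j\bmod2}$ has $u_{j+1}$ in its image. The position of that end is the type of $\sigma_{j\bmod2}$, so the gate $x_{j+2}$ can decode $u_j$ and output $x_j$.

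*Proof of (R2).* For any choice of gates, $u_j=E_j(x_j,\sigma_{j\bmod2})$ for some function $E_j$. We show by induction that $E_j(\cdot,\rho_1)$ and $E_j(\cdot,\rho_2)$ have disjoint images for every edge $\rho_1\rho_2$. This holds for $j=0$.

Assume it holds for $j$, and suppose $h$ lies in the images of both $E_{j+1}(\cdot,\rho_1)$ and $E_{j+1}(\cdot,\rho_2)$. Let $i=j\bmod2$. Let $f:U\to\Sigma$ be the function of $u_j$ computed by the gate $x_{j+2}$ when $u_{j+1}=h$ and $\pi_i=(\rho_1,\rho_2)$.

For every code $\sigma$ there is a mode with $\sigma_i=\sigma$ and this $\pi_i$: take $\sigma_{1-i}=\rho_{\mathrm{type}(\sigma)}$, and let $\pi_{1-i}$ be a suitably ordered edge at $\sigma$. In this mode some value of $x_{j+1}$ gives $u_{j+1}=h$. By $(*)$, $f\circ E_j(\cdot,\sigma)$ is a permutation.

Some fiber of $f$ has at most $|U|/q=r$ elements. Color each $\sigma$ by the element of this fiber that lies in the image of $E_j(\cdot,\sigma)$. By the induction hypothesis this is a proper $r$-coloring of $\Gamma$, a contradiction.

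Applying the result to the edge $e_0e_1$ shows that the last port is not constant.

**The case $d=2$.** *Construction.* A mode is $(a_0,a_1,J)$, where $a_0\ne a_1$ lie in $\{1,2,3\}$ and $J\in\{0,1\}$. At stage $j$, track $i\in\{1,2,3\}$ has one of three statuses:

- *live* if $i=a_{j\bmod2}$;
- *jammed* if $J=1$ and $i\notin\{a_0,a_1\}$;
- *idle* otherwise.

The intended value of $u_{j,i}$ on a live, idle or jammed track is, respectively, $x_j,0,1$ for even $j$ and $x_j,1,0$ for odd $j$. This defines $u_0$. Put $\beta=[\text{track 3 is jammed}]$.

The gate $u_{j,i}$ reads $x_j$ and the three indicators of its own status. The exception is $i=3$ with $j$ even, where it reads only $x_j$, the indicator of being live, and the port. A gate $v_{j,i}$ reads $u_{j,i}$ and $u_{j+1,i}$. A gate $v_j'$ reads $v_{j,1}$ and $v_{j,2}$. Finally, $x_{j+2}$ reads $v_j'$ and $v_{j,3}$.

For (R1), the intended values $u_{j,i}$ are monotone in the available arguments. For even $j$, let the $v_{j,i}$ be ANDs and let $v'_j$ and $x_{j+2}$ be ORs. For odd $j$, exchange AND and OR. Then $x_{j+2}=x_j$.

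*Proof of (R2).* For any choice of gates, $u_{j,i}$ is a function of $x_j$ and its status. We show by induction that it is a constant $n_{j,i}$ when idle and the constant $1-n_{j,i}$ when jammed. This holds for $j=0$; assume it for $j$. In every mode, $x_j$ then influences $x_{j+2}$ only through the live track.

Every track is live in some mode. By $(*)$, the monotone gates $v_j'$ and $x_{j+2}$ therefore depend on both arguments, so each is an AND or an OR. A track that is live at stage $j$ is idle at stage $j+1$. Hence $(*)$ also shows that $v_{j,i}(\cdot,h)$ is the identity for every value $h$ that $u_{j+1,i}$ takes when idle.

Fix a track $l$ and choose $i\in\{1,2\}\setminus\{l\}$. Then $v_{j,l}$ feeds a gate on the path from $u_{j,i}$ to $x_{j+2}$. Consider the two modes in which $i$ is live at stage $j$ and $l\notin\{a_0,a_1\}$. In both, $v_{j,l}$ must always equal the neutral element of that gate. The mode with $J=0$ shows that this element is $n_{j,l}$. The mode with $J=1$ then gives $v_{j,l}(1-n_{j,l},h')=n_{j,l}$ for every value $h'$ that $u_{j+1,l}$ takes when jammed, so $v_{j,l}(\cdot,h')$ is not the identity.

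The idle values and the jammed values of $u_{j+1,l}$ are thus disjoint non-empty subsets of $\{0,1\}$. This completes the induction. For track 3 it shows that the last port is not constant. □

A *task* is a finite set $X$ with finitely many *signals* $X\to\Sigma$ and a *target* $y:X\to\Sigma^k$. Consider an architecture whose inputs carry the signals. It *solves* the task if some network over it outputs $y$. It is *$c$-lossy* if the following holds: after adding at most $c$ clones to each non-input layer and giving the neurons any admissible functions, there are $\xi,\xi'\in X$ with $y(\xi)\ne y(\xi')$ on which the entire last layer agrees.

**Lemma 3.** *For every $c\ge-1$ there are a task and a polynomial-time map from Set Splitting instances $\Phi$ to architectures of indegree at most 2 with the following property. The architecture solves the task if $\Phi$ is a yes-instance, and is $c$-lossy otherwise.*

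*Proof.* We use induction on $c$. For $c=-1$ lossiness is vacuous, so the identity task on $\{0,1\}$ and a single arc suffice. Let $c\ge0$, and let $(X',y')$ and $G'$ be the task and architecture for $c-1$.

**Construction.** Let $b$ be one more than the number of gates of $R$. Put $m=bc+1$ and $S=\{0,\dots,q\}$. From $\Phi$ we form a list of *tests* $(C_1,P_1),\dots,(C_T,P_T)$. It contains $(C,\{0,1\})$ and $(C,\{1,2\})$ for every set $C$ of $\Phi$. It also contains $(\{v\},P)$ for every element $v$ and every other pair $P\subseteq S$.

*Description of the task.* A *probe* is either a pair $\{s_0<s_1\}\subseteq S$ or a triple $(i,\xi_0,\xi_1)$. In a triple, $1\le i\le b$, the points $\xi_0,\xi_1$ lie in $X'$, and $y'(\xi_1)$ exceeds $y'(\xi_0)$ in some coordinate.

An element of $X$ consists of a probe $\theta$, a mode $z$ and payloads $p_1,\dots,p_m$. It determines $s\in S$ and $\zeta_1,\dots,\zeta_b\in X'$. These have fixed default values, with one exception:

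- if $\theta=\{s_0<s_1\}$, then $s=s_{\beta(z)}$;
- if $\theta=(i,\xi_0,\xi_1)$, then $\zeta_i=\xi_{\beta(z)}$.

The signals are:

- the constant 1 and one-hot encodings of $\theta$ and $s$;
- the signals of the task $X'$, evaluated at each $\zeta_i$;
- the side signals of $z$ and the $m$ states $\mathrm{init}_z(p_a)$;
- a *hint* $\eta_P=\beta(z)\cdot[\theta=P]$ for every pair $P\subseteq S$.

The target is the list of the $m$ initial states. None of this depends on $\Phi$.

*Description of the architecture.* Rounds $0,\dots,T$ occupy consecutive ranges of layers. Each contains $b$ disjoint intervals of layers called *pauses*. Except in round $T$, the $i$-th pause consists of the non-input layers of a fresh copy of $G'$, which is fed the signals of $\zeta_i$.

Round 0 begins with one *element gate* for each element of $\Phi$; it reads $s$. Rounds $1,\dots,T$ run $m$ relays in parallel, the $a$-th starting from $\mathrm{init}_z(p_a)$. Their final states are the outputs. In each relay, the port of round $j$ is a gate that reads:

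- $\theta$ and the hints $\eta_P$ with $P\ne P_j$;
- the element gates of $C_j$;
- the outputs of the $b$ copies of $G'$ in round $j-1$.

Counting the port, a relay has $b$ gates per round. Order them topologically and place the $i$-th gate of every relay just before the $i$-th pause.

Every gate is realized by a block. Its value leaves the block on a single path, its *wire*, which runs through the following pause and branches only afterwards. All other connections, including those from the inputs, are paths of the appropriate length. Gates have constant arity, so the construction takes polynomial time.

**Correctness.** *Yes-instances.* Take a valid 2-coloring. According to its color, let each element gate compute the non-decreasing surjection $S\to\Sigma$ that merges $\{0,1\}$ or the one that merges $\{1,2\}$. Then every test $(C,\{s_0<s_1\})$ has some $v\in C$ with $v(s_0)<v(s_1)$. Let all copies of $G'$ solve their task.

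Under each probe, the port of round $j$ has an argument that is determined by $\beta(z)$ and is strictly larger when $\beta(z)=1$. This argument is a hint, an element gate or an output of $G'$. The port selects it using the one-hot encoding of $\theta$ and compares it with a threshold. This is a monotone function with value $\beta(z)$. By (R1), the architecture solves the task.

*No-instances.* Fix the clones and the admissible functions. Call a pause *loaded* if each of its layers contains a clone outside its copy of $G'$. In an unloaded pause, every wire has a neuron without clones. We take the value of that neuron as the value of the gate, since everything downstream sees the gate only through it.

We claim that there are a round $j\ge1$ and a probe $\theta$ with two properties: no pause of rounds $1,\dots,j-2$ is loaded, and under $\theta$ the ports of round $j$ are constant.

First suppose that a pause before round $T$ is loaded. Let the earliest one be pause $i$ of round $j-1$. Its copy of $G'$ has at most $c-1$ clones per layer. The paths feeding this copy can be absorbed into the functions of its first layer. By induction, its outputs and all their clones agree on some $\xi_0,\xi_1$ with different targets. Order these two points so that $\theta=(i,\xi_0,\xi_1)$ is a probe. Under $\theta$, every argument of the ports of round $j$ is constant.

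Now suppose that no pause before round $T$ is loaded. Then each element gate is a function $S\to\Sigma$ and merges some pair. If every test $(C,P)$ had a gate in $C$ separating $P$, each gate would merge $\{0,1\}$ or $\{1,2\}$. Coloring each element by a pair that its gate merges would then solve $\Phi$. Hence, for some $j$, all gates of $C_j$ merge $P_j$. Under $\theta=P_j$, every argument of the ports of round $j$ is again constant.

This proves the claim. In fact we have shown more. Either no pause before round $j$ is loaded, or the first loaded pause lies in round $j-1$. It remains to find a relay that can be treated as clone-free up to the end of round $j$. To do so we use two independent groups of the $m$ relays described above. That is, from now on **the task has $2m$ payloads and the architecture has $2m$ relays**, with the target listing all $2m$ initial states. No argument so far depends on the number of relays.

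Take the first layer of each pause in rounds $j-1$ and $j$. These $2b$ layers contain at most $2bc<2m$ clones, so some relay $a$ has none of its wires cloned in any of them. Earlier pauses are unloaded. Up to round $j$, relay $a$ is therefore a chain of rounds with admissible $\Sigma$-valued gates.

Under $\theta$, the ports of this chain are functions of $\beta(z)$ and the last one is constant. By (R2), there is a mode in which two values of $p_a$ give the same state after round $j$. Fix the other payloads. The outputs depend on $p_a$ only through that state, so they agree on two elements of $X$ with different targets. □

*Proof of Theorem 1.* Take the task from Lemma 3, with target $y:X\to\Sigma^k$, and let $t$ be a large constant.

**Construction.** There is one data point for every choice of $\xi_1,\dots,\xi_t\in X$ and every function $h:\Sigma^{kt}\to\Sigma$. Write $Y=(y(\xi_1),\dots,y(\xi_t))$. The desired output is $h(Y)$. The input consists of the signals of all the $\xi_i$, together with one-hot encodings of $h$ and of the coordinate sum of $Y$.

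The architecture consists of $t$ copies of the one from Lemma 3, followed by a block that reads their outputs and the two one-hot encodings.

**Correctness.** For a yes-instance the copies output $Y$. The possible argument vectors of the last block form an antichain, because comparable vectors with equal sums are equal. Hence $h(Y)$ extends to an admissible function of these arguments, and error 0 is achievable.

For a no-instance, copy $i$ confuses two elements of $X$ with different targets. Partition the $i$-th factor of $X^t$ into this pair and singletons, and call the products of parts *cells*. A cell that uses $\kappa$ pairs contains $2^\kappa$ points with distinct vectors $Y$.

Split the cell into at most $ktq$ pieces according to the sum of $Y$. For fixed $h$, the network is constant on each piece. For uniformly random $h$, the desired outputs on a piece of size $n$ are independent and uniform. The variances of their $q$ frequencies sum to at most $n$, so the largest frequency has expectation at most $n/q+\sqrt n$. By Cauchy–Schwarz, the accuracy on the cell is at most $1/q+\sqrt{ktq}\,2^{-\kappa/2}$.

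For a uniform point of $X^t$, the number $\kappa$ is binomial with parameters $t$ and $2/|X|$. The overall accuracy is therefore at most
$$\frac1q+\sqrt{ktq}\left(1-\frac{2-\sqrt2}{|X|}\right)^{t}.$$
This is below $1/q+\varepsilon$ for large $t$. □

## 4 Fixed-Parameter Tractability

**Theorem 2.** *If $g$ is unbounded, then $(d,g)$-QNNT can be solved in time $f(d,\alpha,\omega)\cdot(|G|+|\mathcal D|)^{\mathcal O(1)}$ for a computable function $f$.*

A *plan* is a layered $d$-quantized network whose nodes have *positions* in $G$. Positions respect layers and arcs, and they are bijective on the input layer and on the output layer. Hidden nodes need not have incident arcs.

A plan is *feasible* if, in every hidden layer, the number of nodes exceeds the number of occupied positions by at most $g(w)$, where $w$ is the width of that layer in $G$. A feasible plan becomes a network over a $g$-widening once all missing arcs get weight 0.

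The *label* $\lambda(v)$ of a node is the vector of its values on the distinct inputs in $\mathcal D$. There are at most $\Lambda=d^{d^\alpha}$ labels. By Fact 1 with $p=d^\alpha$, we may assume that plans have indegree at most $\Delta$. Put $B=\Delta^\Lambda$. A *twin* of a node is a node with the same position and label.

**Lemma 4.** *Let $v$ be a node in layer $t$ of a plan, and let $s<t$. In polynomial time one can add at most $B$ new nodes to each of the layers $s+1,\dots,t$ so that the only new node in layer $t$ is a twin of $v$. The new nodes read only each other and at most $B$ nodes of layer $s$.*

*Proof.* Let $n(v)$ be the number of labels among the ancestors of $v$ above layer $s$. We prove the bound $\Delta^{n(v)}$ by induction. Let $u$ be a lowest such ancestor with $\lambda(u)=\lambda(v)$. Create a twin of $u$, and copy its value along new nodes that follow a path from $u$ to $v$.

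The twin reads the in-neighbors of $u$ directly if they lie in layer $s$. Otherwise each of the at most $\Delta$ in-neighbors $u'$ satisfies $n(u')<n(v)$, and we create a twin of $u'$ recursively. □

**Lemma 5.** *There is a computable $K=K(d,\alpha,\omega)$ such that the output labels of any network over $G$ are also the output labels of a feasible plan with at most $K$ nodes per layer.*

*Proof.* Let $k_0=\max(\alpha,\omega)$. Given $k_j$, take the least $w\ge1$ with $g(w)\ge Bk_j$ and put $k_{j+1}=w+g(w)$. Since $g$ is non-decreasing:

$(\dagger)$ A layer of a feasible plan that has more than $k_{j+1}$ nodes has more than $Bk_j$ nodes, and its clone budget is at least $Bk_j$.

Let $\nu=2^\Lambda$. Consider sequences $x^0,x^1,\dots$ in $\mathbb N^\nu$ that strictly decrease in lexicographic order and in which all entries of $x^J$ are at most $k_J$. They form a finitely branching tree without an infinite branch. By König's lemma there is a $J^*$ such that no such sequence reaches index $J^*$, and exhaustive search finds it. Put $K=k_{J^*}$.

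The given network is itself a feasible plan. Take a feasible plan with the same output labels and as few nodes as possible. Suppose that some layer $p$ has more than $K$ nodes; it is necessarily hidden. For $j\le J^*$, let $\tau_j$ be the lowest layer above $p$ with at most $k_j$ nodes. Then $\tau_0\ge\tau_1\ge\dots\ge\tau_{J^*}>p$.

*Classes.* For a node $v$ in layer $p$ or above, let $A(v)$ be the set of labels of its ancestors in layer $p$ or above. Group the nodes by $A(v)$ into classes $Z_1,\dots,Z_\nu$, some possibly empty, in order of non-increasing $|A(v)|$. The set $A$ can only grow along arcs. So if a node of $Z_i$ lies above layer $p$, its in-neighbors lie in classes $Z_{i'}$ with $i'\ge i$.

For $j\le j'$, let $\mu_i(j,j')$ be the maximum number of node-disjoint paths inside $Z_i$ from layer $\tau_{j'}$ to layer $\tau_j$. This number is non-increasing in $j'$ and is at most $k_{j'}$.

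*Choosing a scale.* For $J\le J^*$ we define a vector $x^J$. Start with $j_1=0$. Given $j_i$, let $x^J_i=\mu_i(j_i,J)$, and let $j_{i+1}$ be the least $j\ge j_i$ with $\mu_i(j_i,j)=x_i^J$.

If $x^J$ and $x^{J+1}$ agree in their first $i-1$ entries, then they lead to the same $j_i$, and so $x_i^{J+1}\le x_i^J$. The vectors are thus lexicographically non-increasing. By the choice of $J^*$, there is a $J<J^*$ with $x^J=x^{J+1}$. Fix this $J$, and write $a_i=\tau_{j_i}$ and $t=\tau_{J+1}$. We have
$$a_1\ge a_2\ge\dots\ge a_{\nu+1}\ge\tau_J\ge t>p.$$

The class $Z_i$ contains $x_i^J$ disjoint paths from layer $t$ to layer $a_i$. By Menger's theorem, some set $Y_i\subseteq Z_i$ of $x^J_i$ nodes meets every path inside $Z_i$ from layer $a_{i+1}$ to layer $a_i$. Each of the disjoint paths therefore contains exactly one node of $Y_i$, and together they cover $Y_i$.

Call the part of such a path up to its node in $Y_i$ a *tail*. The full paths of all classes are disjoint and cross layer $\tau_J$, so there are at most $k_J$ tails.

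*Rerouting without new clones.* Let $H_i$ consist of the nodes of $Z_i$ above layer $a_i$, together with the nodes that reach layer $a_i$ by a possibly trivial path inside $Z_i\setminus Y_i$. Put $H=\bigcup_iH_i$ and $Y=\bigcup_iY_i$. We make three observations.

1. The set $H_i$ lies strictly above layer $a_{i+1}$ and avoids the tails. Otherwise some path inside $Z_i$ from layer $a_{i+1}$ to layer $a_i$ would miss $Y_i$.
2. Every node of $Z_i$ in layer $a_i$ or above belongs to $H\cup Y$. In particular, all outputs do.
3. Every in-neighbor $u$ of a node of $H_i$ belongs to $H\cup Y$. For $u\in Z_i$ this follows from the definition of $H_i$. Otherwise $u\in Z_{i'}$ with $i'>i$. By (1), $u$ lies in layer $a_{i+1}\ge a_{i'}$ or above, so (2) applies.

In layer $t$ and above, keep only $H$ and the tails. Leave the nodes of $H$ unchanged, and let every tail copy the value of its first node. By (2) and (3), the output labels are preserved provided each tail ending in $y$ now starts with the label $\lambda(y)$. No position in these layers gains a node, so they remain feasible.

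*Supplying the tails.* Consider a tail from $v$ to $y$. Both ends lie in the same class, so $\lambda(y)\in A(y)=A(v)$. Hence $v$ has an ancestor $u$ with label $\lambda(y)$ in layer $p$ or above.

If $u$ lies in layer $p$, use it directly. Otherwise create a twin of $u$ by Lemma 4, applied to the original plan with $s=p$. Copy this value along new nodes up to the position of $v$, and let the new node in layer $t$ replace $v$. Do this for every tail.

Now delete all old nodes strictly between layers $p$ and $t$, and all nodes of layer $p$ that are no longer read. Each of the layers $p,\dots,t-1$ is left with at most $Bk_J$ nodes. Each had more than $k_{J+1}$ nodes before. By $(\dagger)$, the new plan is feasible and smaller, a contradiction. □

*Proof of Theorem 2.* Call a layer of $G$ *narrow* if it is the input layer, the output layer, or a hidden layer whose width $w$ satisfies $g(w)<BK$. Since $g$ is unbounded and non-decreasing, the size of a narrow layer is bounded by a computable function of $d$, $\alpha$ and $\omega$.

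*States.* A *state* of a narrow layer is a multiset of at most $K$ position–label pairs that respects the clone budget. The input layer has a single state, given by $\mathcal D$. A state of the output layer has one pair for each output neuron. The number of states per layer is bounded by a function of the parameters.

*Transitions.* Let $s<t$ be consecutive narrow layers, and let $S$ be a state of layer $s$. Starting with one node per member of $S$, build the layers $s+1,\dots,t$ in order. For a position $v$ and a label $\lambda$, create $\Delta$ nodes with this position and label whenever a neuron can compute $\lambda$ from at most $\Delta$ existing nodes positioned at in-neighbors of $v$. This condition depends only on how many such nodes carry each label, counted up to $\Delta$. It can therefore be tested in FPT time.

We allow a transition from $S$ to a state $S'$ of layer $t$ if all pairs in $S'$ have been created. The algorithm computes the reachable states of the output layer and selects one of minimum error.

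*Correctness.* Take an optimal network over $G$ and the plan that Lemma 5 provides for it. By induction over the layers, every position–label pair of this plan is created from the plan's state in the preceding narrow layer. Its output state is thus reachable.

Conversely, consider any sequence of transitions. For each transition from $S$ to $S'$, apply Lemma 4 once for every member of $S'$. This realizes $S'$ from $S$ with at most $BK$ nodes in each intermediate layer. Those layers are not narrow, so the resulting plan is feasible.

The algorithm thus finds a network over a $g$-widening whose error is at most the optimum over $G$. It outputs this network if the error is at most $\ell$. Otherwise it correctly reports that $G$ cannot achieve error $\ell$. □

## 5 Concluding Remarks

Unless P = NP, low dimensionality makes quantized training tractable on all architectures exactly when the clone budget is unbounded. The threshold is not specific to ReLU. The algorithm uses only that neurons can copy, have finitely many labels, and need boundedly many arguments. For $d\ge3$, the lower bound holds against arbitrary neuron functions. Both results therefore also apply to networks of lookup tables, where a clone amounts to one more digit of precision.

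The constants are very large. Our bound on $f$ comes from a descent in lexicographic order, and we do not know whether an elementary bound is possible. The algorithm may also spend many clones on a single neuron. It remains open whether tractability survives if every neuron may be cloned only an absolute constant number of times.
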